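# An elementary proof of model-based bootstrap validity for Cox models after Lasso selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Schemet, Groll and Friedrich-Welz (2026) showed that a model-based bootstrap consistently estimates the distribution of the unpenalized Cox refit when the Lasso recovers the true active set. Their argument combines classical Cox asymptotics with a conditional martingale central limit theorem. We give a self-contained proof that uses neither. On the time scale of the baseline cumulative hazard, the original and bootstrap samples both arise from censored exponential variables, whose partial likelihood ratio has expectation exactly one. This identity turns a weak law of large numbers for the observed information into asymptotic normality. One argument covers both samples, accounts for the ties created by resampling, and allows unbounded covariates and a growing active set.

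**Keywords:** Bootstrap; Cox regression; Likelihood ratio; Post-selection inference; Tied event times.

## 1 Introduction

The proportional hazards model of Cox (1972) is the standard regression model for censored event times. When there are many covariates, a common analysis selects variables with the Lasso (Tibshirani, 1997) and then fits an unpenalized Cox model to the selected variables. The uncertainty of this refit can be assessed by simulating new samples from the fitted model.

This resampling scheme and its first-order justification go back to Hjort (1985). Burr (1994) compared the resulting confidence intervals, and Xu, Sen and Ying (2014) studied related schemes for change-point models. Schemet et al. (2026, Theorems 3.1 and 3.2) established validity in fixed dimension and after consistent Lasso selection. Their proof follows the counting-process approach of Andersen and Gill (1982). It starts from the consistency of the Cox and Breslow estimators, writes the original and bootstrap scores as stochastic integrals, linearizes both estimators, and applies a conditional martingale central limit theorem.

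In this manuscript, we prove the same conclusions more directly. Inverse-transform sampling generates each event time from a latent exponential variable. Let $Z$ be the normalized score of these latent variables and $Q(h)$ the second-order Taylor remainder of their log partial likelihood. Lack of memory gives the exact identity

$$
\mathbb E\exp\{h^\top Z-Q(h)\}=1 .
$$

A variance calculation shows that $Q(h)$ is close to the constant $h^\top Ih/2$, where $I$ is the information matrix. The identity then says that $Z$ has an approximately Gaussian moment generating function. No stochastic integral, central limit theorem or earlier result on the Cox or Breslow estimator is needed.

The ingredients have precedents. Deducing normality from the observed information alone is an idea of Le Cam's likelihood theory; see Sweeting (1980) and Geyer (2013). The mean-one property is implicit in Cox (1975) and underlies the sequential logrank test of ter Schure et al. (2024). Invariance under a change of time scale, with ties viewed as grouping, appears in Kalbfleisch and Prentice (1973). Concavity is used as in Andersen and Gill (1982) and Hjort and Pollard (1993), who obtain normality of the score from a martingale central limit theorem. Treating the bootstrap through deterministic sequences of models follows Beran (1984). Our contribution is to combine these ideas into a short, complete proof for the model-based bootstrap.

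Section 2 describes the model and the procedure. Section 3 contains the conditions, theorems and proofs, and Section 4 discusses their scope.

## 2 Methods

### 2.1 Cox regression and variable selection

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and set $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\top$.

As in Schemet et al. (2026), the covariates $X_1,\dots,X_n\in\mathbb R^p$ are nonrandom. The event times $T_i$ and censoring times $C_i$ are mutually independent, $C_i$ has distribution function $F_C(\cdot\mid X_i)$, and

$$
\mathbb P(T_i>t)=\exp\{-\Lambda_0(t)\exp(X_i^\top\beta^\circ)\},\qquad t\in[0,\tau].
$$

The baseline cumulative hazard $\Lambda_0$ is fixed, finite and continuous, with $\Lambda_0(0)=0$. The design, $p$, $\beta^\circ$ and the censoring laws may depend on $n$. Follow-up ends at $\tau$, so all censoring times, including bootstrap censoring times, are truncated at $\tau$. The data $\mathcal D_n$ consist of $W_i=T_i\wedge C_i$, $\delta_i=\mathbf 1(T_i\le C_i)$ and $X_i$.

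For a set $M$ of variables, put $z_i=X_{i,M}$. The unpenalized estimator $\tilde\beta_M$ maximizes

$$
\ell(\beta)=\sum_{i=1}^n\delta_i\Big(z_i^\top\beta-\log\sum_{j:W_j\ge W_i}e^{z_j^\top\beta}\Big).
\tag{1}
$$

We take any measurable choice of maximizer, and zero if none exists. Coordinates outside $M$ are set to zero where needed. Let $M^\circ=\{j:\beta_j^\circ\ne0\}$ be the true active set and $\widehat M$ the support of the Cox–Lasso estimator. The reported estimator is $\tilde\beta_{\widehat M}$.

### 2.2 Model-based bootstrap

For a nondecreasing right-continuous function $\Lambda$ on $[0,\tau]$, let $\Lambda^{-1}(u)=\inf\{t:\Lambda(t)\ge u\}$, with $\inf\emptyset=\infty$. Then

$$
\Lambda^{-1}(u)\le t\iff u\le\Lambda(t),\qquad t\in[0,\tau].
\tag{2}
$$

The bootstrap for the variable set $M$ uses an estimator $\hat F_C(\cdot\mid X_i)$ of the censoring law and the Breslow estimator

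$$
\hat\Lambda_0(t)=\sum_{i:W_i\le t}\frac{\delta_i}{\sum_{j:W_j\ge W_i}\exp(z_j^\top\tilde\beta_M)} .
$$

Given $\mathcal D_n$, draw $U_i\sim\mathrm{Unif}(0,1)$ and $C_i^*\sim\hat F_C(\cdot\mid X_i)$, all independently, and put

$$
T_i^*=\hat\Lambda_0^{-1}\Big(\frac{-\log U_i}{\exp(z_i^\top\tilde\beta_M)}\Big).
$$

The bootstrap estimator $\tilde\beta_M^*$ maximizes (1) for the observations $T_i^*\wedge C_i^*$ and $\mathbf 1(T_i^*\le C_i^*)$. After selection, the procedure is run with $M=\widehat M$ in every bootstrap sample.

Because $\hat\Lambda_0$ is a step function, bootstrap event times can be tied. Their discrete hazards are also only approximately proportional. Working with the latent exponential variables deals with both points.

## 3 Theoretical justification

We first treat the prespecified variable set $M^\circ$ and then add the selection step. Throughout, $\mathcal L$ denotes a law and $\operatorname{dist}$ the bounded Lipschitz distance, which metrizes weak convergence. The letter $K$ denotes a finite constant, independent of $n$, that may change from line to line. Bounds are asserted for all sufficiently large $n$.

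Besides elementary probability, we use the continuity theorem for moment generating functions (Curtiss, 1942, combined with the Cramér–Wold device): if $\mathbb E\exp(y^\top Y_n)\to\exp(y^\top\Sigma y/2)$ for every $y\in\mathbb R^q$, then $Y_n$ converges in law to $N(0,\Sigma)$.

### 3.1 Bootstrap validity in a prespecified Cox model

Write $d=|M^\circ|\ge1$, $z_i=X_{i,M^\circ}$ and $\theta=\beta^\circ_{M^\circ}$. For $R\subseteq\{1,\dots,n\}$, let $S(\beta,R)$ be the triple with components

$$
S^{(k)}(\beta,R)=\frac1n\sum_{j\in R}z_j^{\otimes k}e^{z_j^\top\beta},\qquad k=0,1,2.
$$

The norm of a triple is the sum of the norms of its components. The gradient and Hessian of $\log S^{(0)}(\cdot,R)$ are

$$
m(S)=S^{(1)}/S^{(0)},\qquad v(S)=S^{(2)}/S^{(0)}-m(S)^{\otimes2}.
$$

Since $v(S)$ is a covariance matrix, $\ell$ is concave. Define the expected risk-set sums and the population information by

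$$
g(t)=\mathbb E\,S(\theta,\{j:W_j\ge t\}),\qquad I^\circ=\int_0^\tau v(g(t))\,g^{(0)}(t)\,d\Lambda_0(t).
$$

Finally, let $B=\{\beta:|\beta-\theta|\le n^{-1/3}\}$ and $a_j=\max_{\beta\in B}e^{z_j^\top\beta}$. We impose the following conditions.

**(A1)** (Moments) $\ \sup_{|w|=1}n^{-1}\sum_ja_j\{1+(w^\top z_j)^4\}\le K$.

**(A2)** (Nondegeneracy) Both $g^{(0)}(\tau)$ and the smallest eigenvalue of $I^\circ$ are at least a constant $\kappa>0$.

**(A3)** (Active dimension) $\ d^3\max_ja_j/n\to0$.

**(A4)** (Censoring plug-in) $\ \max_j\sup_{t\le\tau}|\hat F_C(t\mid X_j)-F_C(t\mid X_j)|\to_p0$.

Condition (A4) is Condition (C8) of Schemet et al. (2026) and contains their (C7). Their standard Cox regularity conditions and their requirement on $d$ are listed in Supporting Information that was not available to us. Their proof applies the fixed-dimensional theory to the active model. We therefore check that (A1)–(A3) follow from the conditions of that theory (Andersen and Gill, 1982).

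For fixed $d$ and $\theta$, those conditions require $S(\beta,\{j:W_j\ge t\})$ to converge in probability to a bounded limit, uniformly in $t$ and in $\beta$ near $\theta$. The zeroth component of the limit must be bounded away from zero, and the limiting information must be positive definite. Taking $t=0$ and using $e^{\varepsilon|z|}\le\sum_{\omega\in\{\pm1\}^d}e^{\varepsilon\omega^\top z}$ gives

$$
n^{-1}\sum_j\exp(z_j^\top\theta+\varepsilon|z_j|)\le K
$$

for some $\varepsilon>0$, which implies (A1). Bounded convergence then gives (A2). For each fixed $y>0$, we have $a_j=O(1)$ uniformly over $|z_j|\le y$, and $a_j\le Kn/y^4$ otherwise. Hence $\max_ja_j=o(n)$, which is (A3).

The conditions also allow $d\to\infty$. For example, when the covariate entries and linear predictors are bounded, (A3) holds for $d=o(n^{1/3})$.

**Theorem 3.1** (Bootstrap validity, prespecified model). *Assume (A1)–(A4). Let $A=A_n$ be nonrandom $q\times d$ matrices with $q$ fixed and $|A|\le K$. Then*

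$$
\operatorname{dist}\Big(\mathcal L\big(\sqrt n\,A(\tilde\beta^*_{M^\circ}-\tilde\beta_{M^\circ})\mid\mathcal D_n\big),\ \mathcal L\big(\sqrt n\,A(\tilde\beta_{M^\circ}-\theta)\big)\Big)\to_p0,
$$

*and each of the two laws is at distance $o_p(1)$ from $N(0,A(I^\circ)^{-1}A^\top)$.*

We treat the two laws together. For each $n$, consider a nonrandom model consisting of a vector $b\in\mathbb R^d$, a nondecreasing right-continuous $\Lambda$ with $\Lambda(0)=0$, and distribution functions $F_1,\dots,F_n$ on $[0,\tau]$. A sample from this model is generated from independent variables

$$
\eta_j\sim\text{exponential with rate }r_j=e^{z_j^\top b},\qquad C_j\sim F_j,
$$

by setting $T_j=\Lambda^{-1}(\eta_j)$. Let $\Delta$ be the largest jump of $\Lambda$. Call the sequence of models *admissible* if

$$
\xi_n=n^{1/3}|b-\theta|+\sup_t|\Lambda(t)-\Lambda_0(t)|+\max_j\sup_t|F_j(t)-F_C(t\mid X_j)|+d\sqrt n\,\Delta\longrightarrow0 .
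\tag{3}
$$

The true model is admissible, with $\xi_n=0$.

**Proposition 3.2.** *Assume (A1)–(A3). Along every admissible sequence, the maximizer $\hat b$ of (1) satisfies $|\hat b-b|=O_p(\sqrt{d/n})$ and, for $A$ as above,*

$$
\operatorname{dist}\big(\mathcal L(\sqrt n\,A(\hat b-b)),\,N(0,A(I^\circ)^{-1}A^\top)\big)\to0 .
$$

*Proof.* We first record some deterministic bounds. Since $\max_ja_j\ge g^{(0)}(\tau)\ge\kappa$, Condition (A3) gives $d=o(n^{1/3})$. Condition (A1) gives $n^{-1}\sum_ja_j|z_j|^{2k}\le Kd^k$ for $k=0,1,2$. For $\beta,\beta'\in B$ we have $|e^{z_j^\top\beta}-e^{z_j^\top\beta'}|\le a_j|z_j^\top(\beta-\beta')|$. Thus (A1) and Hölder's inequality yield, for every $R$,

$$
|S(\beta,R)|\le K,\qquad |S(\beta,R)-S(\beta',R)|\le Kn^{-1/3}.
\tag{4}
$$

On triples with $|S|\le K$ and $S^{(0)}\ge\kappa/4$, the functions $m$, $v$ and $1/S^{(0)}$ are bounded and Lipschitz, with constants independent of $d$.

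*(i) Two exact identities.* Put $c_j=\Lambda(C_j)$ and $\bar u=\Lambda(\tau)$. By (2), $\delta_j=\mathbf 1(\eta_j\le c_j)$. Define the latent risk sets

$$
R(u)=\{j:\eta_j\wedge c_j\ge u\}.
$$

For every bounded measurable $f$,

$$
\mathbb E\,\frac1n\sum_i\delta_if(\eta_i,R(\eta_i))=\int_0^{\bar u}\mathbb E\big[S^{(0)}(b,R(u))\,f(u,R(u))\big]\,du .
\tag{5}
$$

Indeed, $\eta_i$ has density $r_i\mathbb P(\eta_i\ge u)$ and is independent of the pair $(c_i,R(u)\cup\{i\})$. The $i$th summand therefore has mean $\int r_i\,\mathbb E[\mathbf 1\{i\in R(u)\}f(u,R(u))]\,du$, and summing gives (5).

Next, suppose that $\rho(i,R)\ge0$ and $\sum_{i\in R}r_i\rho(i,R)=\sum_{i\in R}r_i$ for every $R$. Then

$$
\mathbb E\prod_{i:\delta_i=1}\rho(i,R(\eta_i))=1 .
\tag{6}
$$

To see this, condition on the $c_j$ and use induction on the size of the initial set $R$ of individuals, the empty case being trivial. Consider the first exit time $\min_{j\in R}(\eta_j\wedge c_j)$. If the exit is a censoring, it contributes no factor. If it is an event, it belongs to $i$ with probability $r_i/\sum_{j\in R}r_j$, because the index of the smallest exponential variable is independent of its value. Its factor $\rho(i,R)$ thus has conditional mean one. In either case, given what has occurred, the remaining individuals have independent exponential residual times with unchanged rates. By induction, their factors have a product with conditional mean one.

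*(ii) Stability of the information.* Let $s(u)=\mathbb E\,S(b,R(u))$, so that

$$
s^{(k)}(u)=\frac1n\sum_jz_j^{\otimes k}\,r_je^{-r_ju}\,\mathbb P(c_j\ge u),
\qquad\text{and put}\quad
I=\int_0^{\bar u}v(s(u))\,s^{(0)}(u)\,du .
$$

In the true model, $s(u)=g(\Lambda_0^{-1}(u))$ for $u\le\Lambda_0(\tau)$, and hence $I=I^\circ$. We claim that, in general,

$$
\inf_{u\le\bar u}s^{(0)}(u)\ge\kappa-o(1),\qquad |I-I^\circ|\to0 .
\tag{7}
$$

The derivative of $y\mapsto e^y\exp(-ue^y)$ is at most $e^y$ in absolute value. As in (4), replacing $b$ by $\theta$ in such sums therefore changes them by $O(n^{-1/3})$, uniformly in $u$. Moreover, $re^{-ru}$ is Lipschitz in $u$ near $\Lambda_0(\tau)>0$, uniformly in $r>0$. For $u\le\bar u$, it follows from (3) that

$$
s^{(0)}(u)\ge\frac1n\sum_jr_je^{-r_j\bar u}\,\mathbb P(C_j=\tau)=g^{(0)}(\tau)+o(1).
$$

This proves the first claim.

For the second, note that $\Lambda$ and $F_j$ enter $s$ only through the function $u\mapsto\mathbb P(c_j\ge u)$. Replacing $\Lambda$ by $\Lambda_0$ changes this function in $L^1(du)$ by at most $\mathbb E|\Lambda(C_j)-\Lambda_0(C_j)|\le\xi_n$. By (2), then replacing $F_j$ by $F_C(\cdot\mid X_j)$ changes it by at most $\Lambda_0(\tau)\xi_n$.

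Fix a unit vector $w$. By (A1), the scalar functions $s^{(0)}$, $w^\top s^{(1)}$ and $w^\top s^{(2)}w$ thus differ from their true-model versions by $o(1)$ in $L^1(du)$, uniformly in $w$. For $u\le\bar u\wedge\Lambda_0(\tau)$, the integrand of $w^\top Iw$ is a Lipschitz function of these three quantities. The remaining interval has length at most $\xi_n$, and the integrands are bounded. This proves (7).

*(iii) A weak law of large numbers.* The indicators $\mathbf 1\{j\in R(u)\}$ are independent. Bounding the operator norm by the Frobenius norm gives, uniformly in $u$,

$$
\mathbb E|S(b,R(u))-s(u)|^2\le\frac K{n^2}\sum_ja_j^2(1+|z_j|^4)\le\frac{Kd^2\max_ja_j}{n}=o(1/d).
\tag{8}
$$

Call $R$ *large* if $S^{(0)}(b,R)\ge\kappa/2$. By (4), a large set has $S^{(0)}(\beta,R)\ge\kappa/4$ for all $\beta\in B$. Define

$$
D=\{i:\delta_i=1,\ R(\eta_i)\text{ is large}\},\qquad \Omega_n=\{R(\bar u)\text{ is large}\}.
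$$

By (7) and (8), $\mathbb P(\Omega_n)\to1$. Since $R(u)$ decreases in $u$, we have $D=\{i:\delta_i=1\}$ on $\Omega_n$.

Let $\phi(S)$ be either $v(S)$ or $1/S^{(0)}$. For nonrandom $x\in[0,\bar u]$, we show that

$$
\sup_{\beta\in B}\Big|\frac1n\sum_{i\in D,\ \eta_i\le x}\phi\big(S(\beta,R(\eta_i))\big)-\int_0^x\phi(s(u))\,s^{(0)}(u)\,du\Big|=o_p(d^{-1/2}).
\tag{9}
$$

By (4), it suffices to take $\beta=b$. For $u\le\bar u$ and every $R$,

$$
\big|\mathbf 1\{R\text{ large}\}\,\phi(S(b,R))-\phi(s(u))\big|\le K\,|S(b,R)-s(u)| .
$$

For large $R$ this is the Lipschitz bound. Otherwise the first term is read as zero, and $|S(b,R)-s(u)|\ge\kappa/4$ by (7). By (5) and (8), the average in (9) therefore differs from

$$
\frac1n\sum_i\delta_i\,\mathbf 1(\eta_i\le x)\,\phi(s(\eta_i))
$$

by $o(d^{-1/2})$ in expected norm. The terms of this last average are independent, with Frobenius norm at most $K\sqrt d$. By (5), its mean is the integral in (9). Its deviation from the mean is $O_p(\sqrt{d/n})=o_p(d^{-1/2})$, which proves (9).

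*(iv) Normality from the mean-one identity.* Define the latent log partial likelihood and its normalized derivatives by

$$
\bar\ell(\beta)=\sum_{i\in D}\big\{z_i^\top\beta-\log S^{(0)}(\beta,R(\eta_i))\big\},\qquad
Z=\frac{\nabla\bar\ell(b)}{\sqrt n},\qquad J(\beta)=-\frac{\nabla^2\bar\ell(\beta)}n .
$$

Only large risk sets occur, so $|J|\le K$ on $B$ for every outcome. By (9), $\sup_B|J-I|=o_p(d^{-1/2})$.

Let $h=h_n$ be nonrandom and bounded, and put $\beta=b+h/\sqrt n\in B$. Taylor's formula gives

$$
\bar\ell(\beta)-\bar\ell(b)=h^\top Z-Q(h),\qquad 0\le Q(h)\le K|h|^2,\qquad Q(h)-\tfrac12h^\top Ih\to_p0 .
$$

Apply (6) with $\rho(i,R)=e^{z_i^\top(\beta-b)}S^{(0)}(b,R)/S^{(0)}(\beta,R)$ for large $R$, and $\rho(i,R)=1$ otherwise. The product equals $\exp\{\bar\ell(\beta)-\bar\ell(b)\}$, so

$$
\mathbb E\,e^{h^\top Z-Q(h)}=1 .
$$

In particular, $\mathbb Ee^{h^\top Z}\le e^{K|h|^2}$. Taking $h$ to be plus or minus a coordinate vector gives $\mathbb E|Z|^2\le Kd$. The same bound at $2h$, the Cauchy–Schwarz inequality and bounded convergence give

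$$
\big|e^{-h^\top Ih/2}\,\mathbb Ee^{h^\top Z}-1\big|
\le\big(\mathbb Ee^{2h^\top Z}\big)^{1/2}\Big(\mathbb E\big|e^{-h^\top Ih/2}-e^{-Q(h)}\big|^2\Big)^{1/2}\to0 .
\tag{10}
$$

*(v) Ties.* Suppose that $\delta_i=1$. By (2), the risk set used in (1) is

$$
\{j:W_j\ge W_i\}=\{j:T_j\ge T_i,\ c_j\ge\eta_i\}.
$$

It contains $R(\eta_i)$. Any additional member $j$ has $\eta_j<\eta_i$, and hence $j\ne i$ and $T_j=T_i\le\tau$. On $\Omega_n$, the Lipschitz bounds for $m$ and $v$ therefore give

$$
\sup_B\big(|\nabla\ell-\nabla\bar\ell|+|\nabla^2\ell-\nabla^2\bar\ell|\big)
\le\frac Kn\sum_{i\ne j}a_j(1+|z_j|^2)\,\mathbf 1(T_i=T_j\le\tau).
\tag{11}
$$

Each atom of $T_i$ in $[0,\tau]$ has mass at most $r_i\Delta\le a_i\Delta$. By independence, $\mathbb P(T_i=T_j\le\tau)\le a_i\Delta$. The right-hand side of (11) thus has mean at most $Knd\Delta$, which is $o(\sqrt n)$ by (3).

*(vi) Maximization.* For each fixed $H$, the points $b+h/\sqrt n$ with $|h|\le H\sqrt d$ lie in $B$, because $\sqrt{d/n}=o(n^{-1/3})$. By (11) and the bound on $J-I$, uniformly over these $h$,

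$$
n^{-1/2}\nabla\ell(b+h/\sqrt n)=Z-Ih+o_p(1).
$$

By (7), the eigenvalues of $I$ are at least $\kappa/2$, so $h_0=I^{-1}Z$ has norm $O_p(\sqrt d)$. Fix $\varepsilon>0$. On the sphere $|h-h_0|=\varepsilon$, the inner product of the displayed gradient with $h-h_0$ is at most $-\kappa\varepsilon^2/2+o_p(1)$. By concavity, with probability tending to one, the maximum is attained and every maximizer lies inside this sphere. Hence

$$
|\sqrt n(\hat b-b)-I^{-1}Z|\to_p0,
$$

which gives the stated rate.

By passing to subsequences, we may assume that the bounded matrices $A(I^\circ)^{-1}A^\top$ converge to some $\Sigma$. Taking $h=I^{-1}A^\top y$ in (10) and using (7) gives $\mathbb E\exp(y^\top AI^{-1}Z)\to\exp(y^\top\Sigma y/2)$ for every $y\in\mathbb R^q$. The continuity theorem completes the proof. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 to the true model. This gives the normal approximation for the original estimator and shows that $n^{1/3}|\tilde\beta_{M^\circ}-\theta|\to_p0$.

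In the true model $\Delta=0$. By step (v), there are almost surely no tied events, and the observed and latent risk sets agree at the event times. On $\Omega_n\cap\{\tilde\beta_{M^\circ}\in B\}$, the Breslow estimator $\hat\Lambda_0(t)$ is therefore the average in (9) with $\phi=1/S^{(0)}$, $\beta=\tilde\beta_{M^\circ}$ and $x=\Lambda_0(t)$. Its jumps are at most $4/(\kappa n)$ on this event. The corresponding integral in (9) equals $\Lambda_0(t)$, so $\hat\Lambda_0(t)\to_p\Lambda_0(t)$. The convergence is uniform in $t$ because the functions are monotone and $\Lambda_0$ is continuous.

Together with (A4), these facts show that $\xi_n\to_p0$ for the fitted model $(\tilde\beta_{M^\circ},\hat\Lambda_0,\hat F_C)$. Every subsequence thus has a further subsequence along which $\xi_n\to0$ almost surely. Using the true model at the other indices gives an admissible sequence for almost every realization of the data. Given the data, the bootstrap sample is a sample from the fitted model, with $\eta_j=-(\log U_j)/r_j$. Proposition 3.2 yields its normal approximation almost surely along the further subsequence, and hence in probability along the whole sequence. ∎

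The proof does not use that the entries of $\theta$ are nonzero. Replacing $M^\circ$ by $\{1,\dots,p\}$ with $p$ fixed, and taking $A$ to be the identity, gives Theorem 3.1 of Schemet et al. (2026).

### 3.2 Extension to Cox–Lasso selection

We now let $p$ grow with $n$. The sparse-regime assumptions of Schemet et al. (2026) include selection stability, $\mathbb P(\widehat M=M^\circ)\to1$. We use no other property of the Lasso, so their penalty-rate and beta-min conditions are not needed separately. For fixed $d$, a compatibility condition on the population information supplies the eigenvalue bound in (A2), since it applies to vectors supported on $M^\circ$. The next result gives their main theorem (their Theorem 3.2).

**Theorem 3.3** (Bootstrap validity after selection). *Assume (A1)–(A4) and $\mathbb P(\widehat M=M^\circ)\to1$. Let $A$ be as in Theorem 3.1, acting on the coordinates in $M^\circ$. Then*

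$$
\operatorname{dist}\Big(\mathcal L\big(\sqrt n\,A(\tilde\beta^*_{\widehat M}-\tilde\beta_{\widehat M})\mid\mathcal D_n\big),\ \mathcal L\big(\sqrt n\,A(\tilde\beta_{\widehat M}-\beta^\circ)\big)\Big)\to_p0 .
$$

*In particular, this holds for any fixed collection of active coordinates or active contrasts.*

*Proof.* We use the oracle reduction of Schemet et al. (2026). On the event $\{\widehat M=M^\circ\}$, the refit, the Breslow estimator and the conditional bootstrap law are those of Theorem 3.1. The conditional laws in the two theorems therefore coincide with probability tending to one. The unconditional laws differ in total variation by at most $\mathbb P(\widehat M\ne M^\circ)$. Theorem 3.1 gives the result. ∎

Studentization is covered by the same estimates. By (7), (9) and (11), $|{-n^{-1}}\nabla^2\ell(\hat b)-I^\circ|\to_p0$ along every admissible sequence. A centered active coordinate divided by its information-based standard error is therefore asymptotically standard normal. By the subsequence argument above, this holds conditionally in the bootstrap sample as well as in the original sample.

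## 4 Discussion

The proof has three sources of economy. The identity (6) replaces the martingale representation, the predictable variation calculation and the martingale central limit theorem. The single weak law (9) gives both convergence of the observed information and consistency of the Breslow estimator. Finally, on the latent time scale the estimated baseline hazard affects only the censoring values and the grouping of events. One proposition can therefore serve for the original and the bootstrap sample.

The scope is that of the procedure studied by Schemet et al. (2026): a correctly specified model, time-independent covariates, the partial likelihood (1), and a selected set that is held fixed during resampling. The result is of first order, and selection stability is assumed. We do not claim that the growth rate allowed by (A3) is optimal.
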